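# A Threshold Proof of the Shift Test for Time Series

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof that Harris's shift test is valid. A given term of a stationary sequence ranks in the top $M$ of those within $N$ steps with probability at most $M/(N+1)$, and this constant is sharp. As $N \to \infty$, the probability that it ranks in the top fraction $\alpha$ is asymptotically at most $\alpha$. Both bounds follow by comparing the terms with a common threshold read off the sequence itself. For finite $N$ the threshold is an order statistic, and no lemma is needed. For large $N$ it is defined by long-run frequencies, so no conditional quantiles are needed. The argument also yields a stronger limit theorem: the top fraction $\alpha$ is reached for infinitely many $N$ with probability at most $\alpha$.

Two autocorrelated series can be tested for independence by sliding one along the other, provided that one is stationary (Harris, 2020; Yuan and Shou, 2024). Harris's proof of the finite-sample bound introduces generalized local maxima, shows by contradiction that few of them fit in a block, and averages their indicators. A recent extension of the test argues in the same way (Yao and Zhou, 2026, Appendix B.3). His proof of the large-$N$ bound is considerably heavier. It treats ergodic sequences first and then conditions on the invariant sigma algebra, citing both the existence of conditional quantiles (Tomkins, 1975) and the ergodic theorem.

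Here we prove both bounds, and the sharpness of the first, using nothing beyond the basic convergence properties of probabilities and expectations. The finite bound takes four sentences. The limit theorem needs one inequality for binary sequences, which we prove in a paragraph.

## The proof framework

Let $X$ and $Y$ be time series with values in arbitrary measurable spaces, and write $X[a:b]$ for $(X_t)_{t=a}^{b-1}$. A measurable real function $V$ scores the association between two segments of length $D$. We start the clock at the segment of $X$ to be tested, and set

$$V_s = V\big(X[0:D],\, Y[s:s+D]\big).$$

The scores with $|s| \le N$ use $D+2N$ observations of $Y$. The rank of $V_t$ among its neighbors, with ties counted against it, is

$$m_N(t) = \sum_{s=t-N}^{t+N} I(V_s \ge V_t),$$

where $I$ denotes an indicator. The test statistic is $m_N = m_N(0)$. The *conservative* test rejects independence when $m_N \le \alpha(N+1)$, and the *approximate* test when $m_N \le \alpha(2N+1)$.

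The difficulty is that each time $t$ is ranked against a different set of neighbors. We therefore look for one threshold that serves many times at once. A time should have to pass the threshold in order to rank highly, and only a small fraction of times should pass it. Stationarity then turns this fraction into a probability.

For the conservative test, the $(M+1)$th largest of $V_0,\dots,V_N$ serves all the times $0,\dots,N$. For the approximate test, we take the levels that the sequence reaches with long-run frequency at most $\alpha$. These form a half-line, whose endpoint serves all times in $\mathbb{Z}$ (Appendix).

### Example

Take $N=4$, $M=2$ and $(V_0,\dots,V_4) = (3,8,5,5,1)$. The threshold is the third largest value, 5. Each time except $t=1$ is matched or beaten by the three values $8,5,5$, so its rank exceeds 2 whatever happens outside the block.

For the large-$N$ threshold, let $V_t$ alternate between $U$ and $U+1$, where $U$ is uniform on $[0,1]$ and a fair coin sets the phase. This sequence is stationary but not ergodic. The levels reached with frequency at most 0.05 form the half-line $(U+1,\infty)$, which tracks $U$ without any conditioning. Its endpoint is reached half the time, which is why the proof approaches an open endpoint from above.

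### Discussion

We have reproved all the results of Harris (2020) on the validity of the shift test, under the same hypotheses. The saving differs between them.

The finite bound already had a short proof, and ours compresses the same double count rather than replacing it. Once the order statistic is named, the counting lemma is no longer needed, and stationarity is applied to a single event. Ranking all members of one block against each other is also the idea behind the serial test of Besag and Clifford (1989). Our extremal example is Harris's rising staircase, rewritten as a product of two independent factors so that its probability can be read off directly.

The main saving is in the limit theorem. Harris also compares $V_0$ with a threshold, but he defines it from a conditional law and must then relate that law to observed frequencies. Defining it from the frequencies removes the conditional quantiles, the conditional expectations, the separate ergodic case, and the need to know that any average converges. What remains is Lemma 2, a one-sided special case of Birkhoff's theorem. That lemma is not new. Its proof follows the maximal argument of Garsia (1965), in the form used in queueing theory (Baccelli and Brémaud, 2003), with an invariant level chosen as in Keane and Petersen (2006).

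Counting ranks alone could not prove the limit theorem. The sequence $V_t=t$ has a shift-invariant ordering, yet $m_N=N+1$ for every $N$, so the conclusion fails for $\alpha>1/2$. Any proof must use the stationarity of the values as well as of their order, and the threshold is how ours does so.

## References

Baccelli, F., and Brémaud, P. (2003). Elements of Queueing Theory, 2nd edition (Springer).

Besag, J., and Clifford, P. (1989). Generalized Monte Carlo significance tests. Biometrika 76, 633–642.

Garsia, A.M. (1965). A simple proof of E. Hopf's maximal ergodic theorem. J. Math. Mech. 14, 381–382.

Harris, K.D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

Keane, M., and Petersen, K. (2006). Easy and nearly simultaneous proofs of the Ergodic Theorem and Maximal Ergodic Theorem. IMS Lecture Notes–Monograph Series 48, 248–251.

Tomkins, R.J. (1975). On conditional medians. Ann. Probab. 3, 375–379.

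Yao, S., and Zhou, Y. (2026). A spectral boundary for independence learnability. arXiv:2610.38999.

Yuan, A.E., and Shou, W. (2024). A rigorous and versatile statistical test for correlations between stationary time series. PLoS Biol. 22, e3002758.

# Appendix

We treat the conservative test first and the approximate test second. Theorem 1 is Harris's Theorem 2, and Theorem 3 strengthens his Theorem 3. Ties are allowed throughout, and ergodicity is never assumed.

**Theorem 1.** *Let $N \ge 0$ and $M \ge 1$ be integers. Every stationary real sequence $(V_t)_{t\in\mathbb{Z}}$ satisfies*

$$\mathbb{P}(m_N \le M) \le \frac{M}{N+1}.$$

*For $M \le N+1$, no smaller constant holds for all such sequences.*

**Proof.** The bound is trivial for $M>N$, so let $M \le N$ and let $q$ be the $(M+1)$th largest of $V_0,\dots,V_N$, counting repeats. At most $M$ of these $N+1$ values exceed $q$, so some fixed $j \in \{0,\dots,N\}$ has $\mathbb{P}(V_j>q) \le M/(N+1)$. At least $M+1$ of them are $\ge q$, and all lie within $N$ steps of $j$, so $V_j \le q$ forces $m_N(j)>M$. By stationarity,

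$$\mathbb{P}(m_N \le M) = \mathbb{P}(m_N(j) \le M) \le \mathbb{P}(V_j>q) \le \frac{M}{N+1}.$$

For sharpness, take independent variables $J$ uniform on $\{0,\dots,N\}$ and $U$ uniform on $[0,1)$. For small $\delta>0$, multiply a periodic mask by a slow sawtooth:

$$V_t = I\big((J+t) \bmod (N+1) < M\big)\cdot\big((U+\delta t) \bmod 1\big).$$

The two factors are independent and stationary, so $(V_t)$ is stationary. Suppose $J<M$ and $U>N\delta$. Then $V_0=U$ is positive and exceeds $V_{-N},\dots,V_{-1}$, while at most $M$ of $V_0,\dots,V_N$ are nonzero. Hence $m_N \le M$ with probability at least $\frac{M}{N+1}(1-N\delta)$. Let $\delta \to 0$. ∎

**Corollary.** *If $(Y_t)_{t\in\mathbb{Z}}$ is stationary and independent of $X$, then the scores $V_s = V(X[0:D], Y[s:s+D])$ form a stationary sequence, and $\mathbb{P}(m_N \le M) \le M/(N+1)$.*

**Proof.** Shifting $Y$ by one step preserves the joint law of $(X,Y)$ and shifts $(V_s)$ by one step. So $(V_s)$ is stationary, and Theorem 1 applies. ∎

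Since $m_N$ is a positive integer, the conservative test has level at most $\lfloor\alpha(N+1)\rfloor/(N+1) \le \alpha$.

For the approximate test we hold $V$ and the segment $X[0:D]$ fixed, so that one stationary sequence $(V_s)$ serves for every $N$.

**Definition.** The *lower density* of a binary sequence $f=(f_t)_{t\in\mathbb{Z}}$ is

$$d(f) = \liminf_{N\to\infty} \frac{1}{2N+1}\sum_{t=-N}^{N} f_t .$$

A measurable function of a sequence is *invariant* if shifting the sequence leaves it unchanged. Lower density is invariant, because a shift by one step changes each sum by at most 1. If $Z$ is an invariant function of a stationary sequence $(W_t)$ and $h$ is measurable, then $h(W_t,Z)$ is stationary, because it shifts along with $(W_t)$.

**Lemma 2.** *Every stationary sequence $f$ with values in $\{0,1\}$ satisfies $\mathbb{E}[f_0] \le \mathbb{E}[d(f)]$.*

**Proof.** Let $L = \liminf_n (f_1+\dots+f_n)/n$, and let $L'$ be the same quantity for the reversed sequence, which is also stationary. Since $d(f) \ge (L+L')/2$, it suffices to prove $\mathbb{E}[f_0] \le \mathbb{E}[L]$.

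Fix $\epsilon>0$ and put $g_t = L+\epsilon-f_t$. This sequence is bounded, and it is stationary because $L$ is invariant. Define

$$R_n = \max(0,\ g_0,\ g_0+g_1,\ \dots,\ g_0+\dots+g_{n-1}),$$

$$R_n' = \max(0,\ g_1,\ g_1+g_2,\ \dots,\ g_1+\dots+g_n).$$

These have the same expectation, and $R_n \le \max(0,\ g_0+R_n')$, so

$$0 = \mathbb{E}[R_n-R_n'] \le \mathbb{E}[\max(-R_n',\ g_0)].$$

Now $R_n' \to \infty$, because $\limsup_n (g_1+\dots+g_n)/n = \epsilon$. The last integrand therefore tends to $g_0$, and it lies between $g_0$ and $|g_0|$. Bounded convergence gives $0 \le \mathbb{E}[g_0] = \mathbb{E}[L]+\epsilon-\mathbb{E}[f_0]$. Let $\epsilon \to 0$. ∎

**Theorem 3.** *For every stationary real sequence $(V_t)_{t\in\mathbb{Z}}$ and every $0<\alpha<1$,*

$$\limsup_{N\to\infty}\mathbb{P}\big(m_N \le \alpha(2N+1)\big) \;\le\; \mathbb{P}\big(m_N \le \alpha(2N+1) \text{ for infinitely many } N\big) \;\le\; \alpha .$$

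**Proof.** The first inequality is Fatou's lemma for events. For the second we may assume $|V_t|<2$, since applying $\arctan$ changes no rank. Let $G(x)$ be the lower density of the sequence $I(V_t \ge x)$, and let

$$H = \{x \in \mathbb{R} : G(x) \le \alpha\}.$$

If $m_N \le \alpha(2N+1)$ for infinitely many $N$, then $V_0 \in H$. It therefore suffices to show that $\mathbb{P}(V_0 \in H) \le \alpha$.

The function $G$ is nonincreasing, with $G(-2)=1$ and $G(2)=0$. Thus $H$ is $[q,\infty)$ or $(q,\infty)$ for some finite $q$. Put $q_k=q$ in the first case and $q_k=q+1/k$ in the second. Either way $q_k \in H$, and the sets $[q_k,\infty)$ increase to $H$.

Each $q_k$ is measurable, because $q$ is the infimum of the rationals in $H$ and $G(q)$ is a lower limit of random variables. It is invariant because $G$ is. So $I(V_t \ge q_k)$ is a stationary binary sequence with lower density $G(q_k) \le \alpha$, and Lemma 2 gives $\mathbb{P}(V_0 \ge q_k) \le \alpha$. Hence

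$$\mathbb{P}(V_0 \in H) = \lim_{k\to\infty}\mathbb{P}(V_0 \ge q_k) \le \alpha. \qquad ∎$$
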